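\documentclass[12pt]{iopart}

\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title[Finite size crossover in the spherical 2-spin glass]{A short proof of the finite size crossover in the zero temperature dynamics of the spherical $p=2$-spin glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the zero temperature dynamics of $N$ spherical spins with GOE couplings, started with equal weight on all eigenvectors. Fyodorov, Perret and Schehr predicted that self-averaging ends at times of order $N^{2/3}$, and that the mean excess energy crosses over there from $3/(8t)$ to a multiple of $N^{4/3}/t^3$. We prove this, together with their scaling forms for the response and the correlation. Apart from numerical prefactors, one correction is needed: for $t>t'\gg N^{2/3}$ the mean response takes its stationary form only if $t-t'\ll t'$. The proof avoids the density of near-extreme eigenvalues. It uses Gaussian integration by parts, log-concavity, and the convergence in law of the largest eigenvalues.
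\end{abstract}

\maketitle

\section{Introduction and model}

The spherical two-spin model \cite{KTJ} is one of the few disordered systems whose relaxation can be written in closed form. Cugliandolo and Dean \cite{CD} solved its dynamics for infinitely many spins, and Ben Arous, Dembo and Guionnet \cite{BDG} proved that it ages. For a finite number $N$ of spins, Fyodorov, Perret and Schehr \cite{FPS}, hereafter FPS, found a second regime with new exponents at times beyond $N^{2/3}$. This paper gives a short proof of their result.

The Hamiltonian is
\begin{equation}
{\cal H}[s]=-\frac12\, s\cdot Js\;,\qquad s\in\mathbb R^N\;,\qquad |s|^2=N\;.
\end{equation}
Here $J$ is drawn from the Gaussian Orthogonal Ensemble (GOE), with covariance $\EE J_{ab}J_{cd}=(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})/N$. As in the computations of FPS, the diagonal of $J$ is included. The eigenvalues $\lambda_1>\dots>\lambda_N$ have density proportional to
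\begin{equation}\label{jpdf}
\prod_{i<j}(\lambda_i-\lambda_j)\,\prod_j e^{-N\lambda_j^2/4}\;.
\end{equation}
In the eigenbasis of $J$, the zero temperature dynamics from the uniform initial condition is
\begin{equation}\label{flow}
\dot s_j=(\lambda_j-z(t))\,s_j+B_j(t)\;,\qquad s_j(0)=1\;,
\end{equation}
where $z(t)$ keeps $|s|^2=N$ and $B$ is an infinitesimal field. The excess energy, the correlation and the response are, at $B=0$,
\begin{equation}
\begin{gathered}
\Delta e(t)=\frac{{\cal H}[s(t)]}{N}+\frac{\lambda_1}2\;,\qquad C(t,t')=\frac{s(t)\cdot s(t')}N\;,\\
R(t,t')=\frac1N\sum_j\frac{\delta s_j(t)}{\delta B_j(t')}\;.
\end{gathered}
\end{equation}
We write $\overline X$ or $\EE X$ for the average over $J$.

FPS express these quantities through the density of eigenvalues seen from $\lambda_1$, and trace the late power laws to samples with a small gap $\lambda_1-\lambda_2$. Their derivation takes as input the edge scaling forms of that density and of the gap density, with their asymptotics. For complex matrices these come from orthogonal polynomials and Painlev\'e transcendents \cite{PS1}. For the GOE they were argued heuristically \cite{PS2}. The predictions were confirmed numerically in \cite{BPCS}, and related hitting times were studied in \cite{Yu}. We know of no earlier complete proof.

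We keep the exact formulas of \cite{CD,FPS} and the small gap mechanism of FPS, but need neither scaling form. Two elementary observations replace them. First, the semi-circle law plus one eigenvalue at the edge is a supersolution of the loop equations. Second, when the midpoint of $\lambda_1,\lambda_2$ and the other eigenvalues are held fixed, the density (\ref{jpdf}) is the gap times a decreasing log-concave function of the gap. Besides (\ref{jpdf}) and Wick's formula, we quote only two results.
\begin{itemize}
\item[(E)] For each $k$, the vector $(N^{2/3}(\lambda_j-2))_{j\le k}$ converges in law to $(\xi_j)_{j\le k}$, where $\xi_1>\xi_2>\cdots$ are almost surely finite and distinct \cite[Theorem 1.1 and Proposition 3.5]{RRV}.
\item[(P)] Integrating a log-concave function over some of its variables gives a log-concave function of the others \cite{Pre}.
\end{itemize}
In particular, no rate of convergence, tail bound, local law or level repulsion estimate is assumed.

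The ingredients have precedents. Moment estimates of the kind in Lemma \ref{lem1} were obtained for Wigner matrices by counting paths \cite{SS,Sos}, and loop equations give optimal local laws in \cite{BMP}. The log-concavity of ordered eigenvalues and of their gaps is used in \cite{BKM,Joh}. Treating a close pair as a single double charge is the basis of \cite{FTW}. A limit in terms of the $\xi_j$ for the equilibrium overlap of this model was proved in \cite{LS}.

\section{Summary of main results}

Throughout, $N\to\infty$ and the times $t>t'\ge0$ are arbitrary deterministic functions of $N$, with $t$ bounded away from $0$. We set
\begin{equation}
\ell=N^{2/3}\;,\qquad x=t/\ell\;,\qquad x'=t'/\ell\;.
\end{equation}
The symbols $\sim$ and $\ll$ mean that the ratio tends to $1$ and to $0$. The notation $t\gtrsim\ell$ means $\liminf x>0$, and allows $x\to\infty$ at any speed.

Early times are described by the Laplace transform of the shifted semi-circle,
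\begin{equation}
h(u)=\int_0^4e^{-ur}\rho(r)\,dr\;,\qquad\rho(r)=\frac{\sqrt{r(4-r)}}{2\pi}\;.
\end{equation}
For large $u$ one has $h(u)\sim\kappa u^{-3/2}$ and $h'(u)\sim-\frac32\kappa u^{-5/2}$, with $\kappa=1/(2\sqrt\pi)$. Hence the energy $e_1(t)=-h'(2t)/(2h(2t))$ of the infinite system \cite{CD} behaves as $3/(8t)$. For late times we need the stationary response of FPS,
\begin{equation}
R_{\rm III}(u)=\frac1N\,\EE\sum_{j\ge2}e^{-(\lambda_1-\lambda_j)u}\;,
\end{equation}
and the function $\Psi(\alpha)=\int_0^\infty u\,\psi_\alpha(u)\,du$, $\alpha\ge0$, where
\begin{equation}\label{psi}
\psi_\alpha(u)=\sqrt{1+e^{-2\alpha u}}\;\chi_\alpha(u)\;,\qquad
\chi_\alpha(u)=\frac{e^{-u}+e^{-2(1+\alpha)u}}{(1+e^{-2(1+\alpha)u})^{3/2}}\;.
\end{equation}
For $u>0$ we have $e^{-u}<\psi_\alpha(u)<3e^{-u}$, and $\psi_\alpha(u)\to e^{-u}$ as $\alpha\to\infty$. So $\Psi$ is continuous, $\Psi>1$, and $\Psi(\alpha)\to1$ as $\alpha\to\infty$.

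\begin{thm}
For the dynamics {\rm(\ref{flow})} with GOE couplings, there are a constant $a\in(0,\infty)$ and positive continuous functions ${\cal E},f_R,f_C,\tilde r$ on $(0,\infty)$ with the following properties.

\smallskip\noindent
{\rm(a) Energy.}
\begin{equation}\label{energy}
\overline{\Delta e}(t)\sim
\begin{cases}
e_1(t)\;,& t\ll\ell\;,\\
\ell^{-1}{\cal E}(x)\;,& t\gtrsim\ell\;.
\end{cases}
\end{equation}

\noindent
{\rm(b) Response and correlation.} In regime I, where $t\ll\ell$,
\begin{equation}\label{regI}
\overline R\sim h(t-t')\sqrt{\frac{h(2t')}{h(2t)}}\;,\qquad
\overline C\sim\frac{h(t+t')}{\sqrt{h(2t)h(2t')}}\;.
\end{equation}
In regime II, where $1\ll t'\ll\ell$ and $t\gtrsim\ell$,
\begin{equation}\label{regII}
\overline R\sim\frac{f_R(x)}{\sqrt N\,t'^{\,3/4}}\;,\qquad\overline C\sim x'^{\,3/4}f_C(x)\;.
\end{equation}
In regime III, where $t'\gg\ell$,
\begin{equation}\label{regIII}
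\overline R\sim R_{\rm III}(t-t')\,\Psi\Big(\frac{t'}{t-t'}\Big)\;,\qquad\overline C\to1\;.
\end{equation}
Moreover $R_{\rm III}(u)\sim h(u)$ for $u\ll\ell$, and $R_{\rm III}(u)\sim N^{-1}\tilde r(u/\ell)$ for $u\gtrsim\ell$.

\smallskip\noindent
{\rm(c) Exponents.} The scaling functions have the asymptotic behaviors
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
 & x\to0 & x\to\infty\\ \hline
{\cal E}(x) & \frac38\,x^{-1} & \frac{3}{32}\,\zeta(3)\,a\,x^{-3}\\
\tilde r(x) & \kappa\,x^{-3/2} & a\,x^{-2}\\
f_R(x) & \kappa\,x^{-3/4} & (128\pi)^{-1/4}\,\Psi(0)\,a\,x^{-2}\\
f_C(x) & 2^{3/2}\,x^{-3/4} & (32\pi)^{1/4}
\end{array}
\end{equation}

\noindent
{\rm(d) Self-averaging.} For $t\ll\ell$, each of $\Delta e$, $R$, $C$ divided by its mean tends to $1$ in probability. For fixed $x>x'>0$, each of $\ell\Delta e$, $NR$, $C$ converges in law, with all moments, to a non-constant random variable. In particular $N\overline R$ and $\overline C$ tend to functions of $(x,x')$. For $t\gg\ell$, $\Delta e/\overline{\Delta e}\to0$ in probability.
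\end{thm}

The constant $a$ is the limiting slope at $0$ of the density of $\ell(\lambda_1-\lambda_2)$. As in FPS, it is not evaluated.

FPS state (\ref{regIII}) without the factor $\Psi$. By the properties of $\Psi$, their form holds if and only if $t-t'\ll t'$. The table also adjusts their numerical prefactors for $\tilde r$ at small $x$, and for $R$ and $C$ when $1\ll t'\ll t\ll\ell$. Finally, the approximation $\Delta e\approx\frac12(\lambda_1-\lambda_2)e^{-2(\lambda_1-\lambda_2)t}$ of \cite{FPS,BPCS} gives the right exponent $3$, but its amplitude $a/8$ must be multiplied by $3\zeta(3)/4$.

\section{Zero temperature dynamics}

Put $r_j=\ell(\lambda_1-\lambda_j)$, $\tau=x-x'$ and
\begin{equation}
Z(y)=\sum_{j=1}^Ne^{-yr_j}\ \ge1\;.
\end{equation}
At $B=0$ the solution of (\ref{flow}) is $s_j(t)=\sqrt N\,e^{-xr_j}/\sqrt{Z(2x)}$. This gives the exact formulas of \cite{CD,FPS}:
\begin{gather}
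\ell\Delta e=-\frac{Z'(2x)}{2Z(2x)}\;,\qquad C=\frac{Z(x+x')}{\sqrt{Z(2x)Z(2x')}}\;,\label{exactEC}\\
NR=\sqrt{Z(2x')}\;G\;,\qquad G=\frac{Z(\tau)}{Z(2x)^{1/2}}-\frac{Z(2x+\tau)}{Z(2x)^{3/2}}\;.\label{exactR}
\end{gather}
The last one is rederived in \ref{appR}. Note that $G>0$, since $Z(\tau)>1\ge Z(2x+\tau)/Z(2x)$.

Below, $N$ is large and $K$ denotes positive constants independent of $N$. We say that random variables converge \emph{strongly} if they converge in $L^p$ for every finite $p$. Convergence in probability with bounded moments of all orders implies strong convergence. Strong convergence is preserved by products, by square roots, and by reciprocals of variables that are at least $1$.

\subsection{The sum over modes}

We first measure the eigenvalues from the deterministic edge. Let $Y(u)=\sum_je^{u(\lambda_j-2)}$.

\begin{lem}\label{lem1}
For $u\ge0$, $\EE Y(u)\ge Nh(u)$. For $N$ large enough, and all $n$ and $u_1,\dots,u_n\ge0$ with sum at most $S=\ell/2$,
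\begin{equation}
\EE\prod_iY(u_i)\le\prod_i\big(Nh(u_i)+1\big)\;.
\end{equation}
\end{lem}

\begin{proof}
In Wick's formula for $\EE\,{\rm tr}J^k$ all terms are nonnegative, and the planar ones give $N$ times the $k$th moment of the semi-circle. Summing the exponential series gives the lower bound.

For a list ${\bf u}=(u_1,\dots,u_n)$ let $M({\bf u})=\EE\prod_iY(u_i)$. We have $(\partial_u+2)Y(u)={\rm tr}(Je^{u(J-2)})$. Gaussian integration by parts in the first factor $J$, with Duhamel's formula, gives the loop equation
\begin{equation}\label{loop}
\begin{split}
N(\partial_u+2)M(u,{\bf u})={}&\int_0^uM(v,u-v,{\bf u})\,dv+uM(u,{\bf u})\\
&+2\sum_iu_i\,M(u_1,\dots,u_i+u,\dots,u_n)\;.
\end{split}
\end{equation}
All lists in (\ref{loop}) have the same sum.

We check that the decreasing function $\phi=Nh+1$ is a supersolution. The Catalan recursion for the semi-circle moments reads $h'+2h=h*h$, where $*$ is convolution on $[0,u]$. The tail $H(u)=\int_u^\infty h=\int e^{-ur}\rho(r)\,dr/r$ has $H(0)=1$. Since $\rho'\le\rho/(2r)$, we also have $uh(u)=\int e^{-ur}\rho'(r)\,dr\le H(u)/2$. So for $u\le S$,
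\begin{equation}\label{super}
\begin{split}
\phi*\phi+u\phi+2(S-u)-N(\phi'+2\phi)&=N(uh-2H)+2S\\
&\le2S-\tfrac32NH(S)\le0\;.
\end{split}
\end{equation}
The last step holds for large $N$ because $2S=\ell$ and $\frac32NH(S)\sim3\ell/\sqrt{2\pi}$.

Let $\Phi({\bf u})=\prod_i\phi(u_i)$. Let $U$ be the supremum of $M/\Phi$ over all lists with sum at most $S$, including the empty list, for which the ratio is $1$. Jensen's inequality gives $\phi(u)\ge Ne^{-2u}$, so $U\le\EE e^{S|\lambda_1|}<\infty$. If $(u,{\bf u})$ has sum at most $S$, then (\ref{loop}) and (\ref{super}) give
\begin{equation*}
(\partial_u+2)M(u,{\bf u})\le U\,\Phi({\bf u})\,(\phi'+2\phi)(u)\;.
\end{equation*}
At $u=0$ we have $M(0,{\bf u})=NM({\bf u})\le U\Phi({\bf u})(\phi(0)-1)$. Integrating,
\begin{equation*}
M(u,{\bf u})\le U\,\Phi({\bf u})\big(\phi(u)-e^{-2u}\big)\le q\,U\,\Phi(u,{\bf u})\;,\qquad q=1-\frac{e^{-2S}}{N+1}\;.
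\end{equation*}
Thus $U\le\max(1,qU)$ with $q<1$, which forces $U=1$.
\end{proof}

By (E) and Skorokhod's representation, we may assume that $\ell(\lambda_j-2)\to\xi_j$ almost surely for every $j$. Define
\begin{equation}
m(y)=Nh(\ell y)\;,\qquad Z_\infty(y)=\sum_{j\ge1}e^{-y(\xi_1-\xi_j)}\;.
\end{equation}
The function $m(y)$ lies between two constant multiples of $(y+1/\ell)^{-3/2}$. In particular $m(y/2)\le Km(y)$, and $m(y)\to\infty$ if $y\to0$.

\begin{lem}\label{lem2}
Let $y\ge0$ depend on $N$. The following limits hold strongly.
\begin{itemize}
\item[\rm(i)] If $y\to0$, then $Z(y)/m(y)\to1$ and $m(y)/Z(y)\to1$.
\item[\rm(ii)] If $y\to y_0\in(0,\infty)$, then $Z(y)\to Z_\infty(y_0)$ and $Z'(y)\to Z_\infty'(y_0)$.
\item[\rm(iii)] If $y\to\infty$, then $Z(y)\to1$.
\end{itemize}
\end{lem}

\begin{proof}
Let $X$ be a convex function of the ordered eigenvalues, and let $b>0$. We claim that, with an absolute constant $K$,
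\begin{equation}\label{left}
\PP(|X|\ge b)\le\tfrac14\quad\Longrightarrow\quad\EE\,e^{-X/(2b)}\le K\;.
\end{equation}
Indeed, (\ref{jpdf}) is log-concave, so $F(v)=\PP(X\le v)$ is log-concave by (P). Since $F(b)\ge3F(-b)$, it follows that $F(-b-2bv)\le3^{-v}$ for $v\ge0$. As $3>e$, this proves (\ref{left}).

Write $Z(y)=e^{-y\xi}\,Y(\ell y)$, where $\xi=\ell(\lambda_1-2)$. By (E) and (\ref{left}), $\EE e^{-c\xi}\le K$ for some $c\in(0,\frac12]$. For an integer $p\ge1$ and $y\le c/(2p)$, the Cauchy--Schwarz inequality and Lemma \ref{lem1} give
\begin{equation}\label{mom}
\|Z(y)\|_p\le K_p\,(m(y)+1)\;.
\end{equation}
Since $Z$ decreases, this holds for all $y\ge0$ with a larger $K_p$.

(i) Lemma \ref{lem1} gives $\EE(Y(\ell y)/m-1)^2\le2/m+1/m^2\to0$, where $m=m(y)$. Also $y\xi\to0$. So $Z/m\to1$ in probability, and its positive moments are bounded by (\ref{mom}). Its negative moments are bounded by (\ref{left}), applied to the convex function $X=\ln(Z/m)$ with $b$ arbitrarily small.

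(ii) Each term of the sum converges. Since $k\,e^{-yr_k/2}\le Z(y/2)$,
\begin{equation*}
\sum_{j>k}e^{-yr_j}\le e^{-yr_k/2}Z(y/2)\le Z(y/2)^2/k\;.
\end{equation*}
By (\ref{mom}) this tail is $O(1/k)$ in every $L^p$, uniformly in $N$. By Fatou's lemma so is the tail of $Z_\infty$. The same argument applies to $Z'$, because $yre^{-yr}\le e^{-yr/2}$.

(iii) For $y\ge1$ we have $0\le Z(y)-1\le e^{-(y-1)r_2}Z(1)$, and $r_2\to\xi_1-\xi_2>0$. Conclude with (\ref{mom}).
\end{proof}

\subsection{The first gap}

Late time averages come from rare samples, which Lemma \ref{lem2} does not resolve. To treat them we use the coordinates
\begin{equation*}
g=r_2\;,\qquad\omega=(\mu,\lambda_3,\dots,\lambda_N)\;,\qquad\mu=\tfrac12(\lambda_1+\lambda_2)\;.
\end{equation*}
For $j\ge3$ let $d_j=\ell(\mu-\lambda_j)=r_j-g/2$. Then
\begin{equation}\label{split}
Z(y)=1+e^{-yg}+e^{-yg/2}\,V(y)\;,\qquad V(y)=\sum_{j\ge3}e^{-yd_j}\;,
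\end{equation}
and $V$ depends on $\omega$ only. Since $d_j\ge r_j/2$, we have $V(y)\le Z(y/2)-1$. With (\ref{split}) and Lemma \ref{lem2}, this gives the strong limits
\begin{equation}\label{V}
V(y)\to0\quad\text{if }y\to\infty\;,\qquad V(y)/m(y)\to1\quad\text{if }y\to0\;.
\end{equation}
From now on $\eta$ denotes any nonnegative function \emph{of $\omega$ alone} that tends strongly to $0$.

By (\ref{jpdf}), the density of $(g,\omega)$ is $g\,W(g,\omega)$, where
\begin{equation}\label{W}
W(g,\omega)=c(\omega)\,e^{-Ng^2/(8\ell^2)}\prod_{j\ge3}\Big(d_j^2-\frac{g^2}4\Big)\;{\bf 1}\{0\le g<2d_3\}
\end{equation}
and $c(\omega)$ collects the factors that do not involve $g$. Thus $W$ is nonincreasing in $g\ge0$. It is also jointly log-concave, being a Gaussian times a product of positive linear forms on a convex set.

\begin{lem}\label{lem3}
There is a constant $a\in(0,\infty)$ with the following property. Let $y\to\infty$, and let $\psi$ be a deterministic function, which may depend on $N$, with $|\psi(u)|\le3e^{-u}$. If a random variable $X$ satisfies $|X-\psi(yg)|\le\eta\,e^{-yg/4}$, then
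\begin{equation}
y^2\,\overline X=a\int_0^\infty u\,\psi(u)\,du+o(1)\;.
\end{equation}
\end{lem}

\begin{proof}
The gap has density $g\,w(g)$, where $w(g)=\int W(g,\omega)\,d\omega$ is nonincreasing, and log-concave by (P). By (E) there are fixed $0<b<b'$ with $\PP(b\le g\le b')\ge\frac12$. Hence $w(b)\ge1/b'^2$, while normalization gives $w(b/2)\le8/b^2$. By log-concavity,
\begin{equation*}
\frac1{b'^2}\le w(0)\le\frac{w(b/2)^2}{w(b)}\le K\;,\qquad
\frac{w(g)}{w(0)}\ge\Big(\frac{w(b)}{w(0)}\Big)^{g/b}\ge e^{-Kg}\quad(g\le b)\;.
\end{equation*}
It follows that, with $K_0$ independent of $N$,
\begin{equation}\label{lip}
0\le w(0)-w(g)\le K_0\,g\qquad\text{for all }g\ge0\;.
\end{equation}
So $w(0)$ is within $K_0\epsilon$ of $2\epsilon^{-2}\,\PP(g\le\epsilon)$, which converges by (E) for all but countably many $\epsilon$. Therefore $w(0)$ has a limit $a\in(0,\infty)$. Using (\ref{lip}) again,
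\begin{equation*}
y^2\,\EE\,\psi(yg)=\int_0^\infty u\,\psi(u)\,w(u/y)\,du=a\int_0^\infty u\,\psi(u)\,du+o(1)\;.
\end{equation*}

It remains to bound the error term. Let $d\nu=W(0,\omega)\,d\omega$. For any measurable set $\Omega$ and any $\epsilon>0$, monotonicity of $W$ and (\ref{lip}) give
\begin{equation*}
\PP(\omega\in\Omega)\ge\frac{\epsilon^2}2\int_\Omega W(\epsilon,\omega)\,d\omega\ge\frac{\epsilon^2}2\big(\nu(\Omega)-K_0\epsilon\big)\;.
\end{equation*}
The choice $\epsilon=\nu(\Omega)/(2K_0)$ yields $\nu(\Omega)\le K\,\PP(\omega\in\Omega)^{1/3}$. By monotonicity of $W$ and Markov's inequality,
\begin{equation*}
y^2\,\EE\big[\eta\,e^{-yg/4}\big]\le16\int\eta\,d\nu\le K\int_0^\infty\PP(\eta>v)^{1/3}\,dv\le K\|\eta\|_4\;,
\end{equation*}
which tends to $0$.
\end{proof}

We can now treat each observable in the three cases $x\to0$, $x\to x_0\in(0,\infty)$ and $x\to\infty$. They are joined by the following remark.

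\medskip\noindent
\emph{Matching.} Suppose that $F_N(x_N)\to F(x_0)>0$ whenever $x_N\to x_0\in(0,\infty)$. This forces $F$ to be continuous. Suppose also that $F_N(x_N)\sim c\,x_N^{-\gamma}$ whenever $x_N\to\infty$. Then $F(x)\sim c\,x^{-\gamma}$ at infinity: given $x_k\to\infty$, choose increasing $N_k$ so large that $F_{N_k}(x_k)/F(x_k)\to1$. By passing to subsequences, $F_N(x_N)\sim F(x_N)$ whenever $\liminf x_N>0$. The same diagonal choice transfers asymptotics at $0$ from $F_N$ to $F$. As $N_k$ may be taken as large as we like, this uses only sequences with $t\gg1$ and, in regime II, $t\gg t'$.

\subsection{Energy density}

$\bullet$ Let $x\to0$, and put $y=2x$. Fix $0<\epsilon<\frac12$. By convexity, $yZ'(y)$ lies between the two numbers $\pm\epsilon^{-1}[Z(y\pm\epsilon y)-Z(y)]$. Divide them by $m(y)$. By Lemma \ref{lem2}(i), replacing $Z$ by $m$ in them causes an error that tends strongly to $0$. They then equal $ym'(y)/m(y)+O(\epsilon)$, because $v^2m''(v)\le Km(v/2)$ for all $v$. Since $\epsilon$ is arbitrary, $y(Z'(y)-m'(y))/m(y)\to0$ strongly.

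Now (\ref{exactEC}) and Lemma \ref{lem2}(i) give $t\Delta e-te_1(t)\to0$ strongly. The function $te_1(t)$ is positive and continuous, with limit $3/8$, so it is bounded below along our sequence. Hence $\Delta e/e_1(t)\to1$ strongly.

$\bullet$ Let $x\to x_0\in(0,\infty)$. By Lemma \ref{lem2}(ii), $\ell\Delta e$ converges strongly, and its mean tends to
\begin{equation}
{\cal E}(x_0)=-\frac12\,\EE\,\frac{Z_\infty'(2x_0)}{Z_\infty(2x_0)}>0\;.
\end{equation}

$\bullet$ Let $x\to\infty$. In $t\Delta e=\sum_jxr_je^{-2xr_j}/(2Z(2x))$, delete the terms $j\ge3$ first from the numerator and then from the denominator. Since $ue^{-2u}\le e^{-u}\le1$, each step costs at most $\frac12\sum_{j\ge3}e^{-xr_j}$. Thus
\begin{equation*}
\Big|\,t\Delta e-\frac{xg}{2(1+e^{2xg})}\Big|\le V(x)\,e^{-xg/2}\;.
\end{equation*}
By (\ref{V}) and Lemma \ref{lem3},
\begin{equation}\label{late}
x^3\,\ell\,\overline{\Delta e}\ \to\ \frac a2\int_0^\infty\frac{u^2\,du}{1+e^{2u}}=\frac{3\zeta(3)}{32}\,a\;.
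\end{equation}
Matching gives part (a) of the theorem and the first row of (\ref{table}).

\subsection{Response function}

We start with $NR_{\rm III}(\ell y)=\EE[Z(y)-1]$. By Lemma \ref{lem2} it is equivalent to $m(y)$ if $y\to0$, and it tends to $\tilde r(y_0)=\EE Z_\infty(y_0)-1>0$ if $y\to y_0\in(0,\infty)$. If $y\to\infty$, it is equivalent to $a/y^2$, by (\ref{split}) and Lemma \ref{lem3} with $\psi(u)=e^{-u}$. Matching gives the claims on $R_{\rm III}$ and $\tilde r$.

Next we reduce $G$ to two modes when $\tau\to\infty$. Replacing $Z(y)$ by $1+e^{-yg}$ in (\ref{exactR}) turns $G$ into $\chi_\alpha(\tau g)$, with $\alpha=x'/\tau$. All three arguments of $Z$ in $G$ are at least $\tau$. So each of the three values moves by at most $V(\tau)e^{-\tau g/2}$, within the interval $[1,2+V(\tau)]$. There the partial derivatives of $G$ are bounded by $K(2+V(\tau))$. By (\ref{V}),
\begin{equation}\label{G}
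|G-\chi_\alpha(\tau g)|\le\eta\,e^{-\tau g/2}\;,\qquad0\le\chi_\alpha(\tau g)\le2e^{-\tau g}\;.
\end{equation}

$\bullet$ Regime I. Write
\begin{equation}\label{R2}
NR=\sqrt{\frac{Z(2x')}{Z(2x)}}\;\Big[Z(\tau)-\frac{Z(2x+\tau)}{Z(2x)}\Big]\;.
\end{equation}
The last fraction lies in $[0,1]$, while $m(\tau)\to\infty$. By Lemma \ref{lem2}(i), the ratio of $R$ to the expression in (\ref{regI}) tends strongly to $1$.

$\bullet$ Regime II. Here $m(2x')\sim(32\pi)^{-1/2}N\,t'^{-3/2}$. Put $Q=\sqrt{Z(2x')/m(2x')}$, so that $NR=\sqrt{m(2x')}\,QG$. If $x\to x_0\in(0,\infty)$, Lemma \ref{lem2} shows that $\sqrt N\,t'^{\,3/4}\,\overline R$ tends to
\begin{equation}
f_R(x_0)=(32\pi)^{-1/4}\;\EE\Big[\frac{Z_\infty(x_0)}{Z_\infty(2x_0)^{1/2}}-\frac{Z_\infty(3x_0)}{Z_\infty(2x_0)^{3/2}}\Big]>0\;.
\end{equation}
Now let $x\to\infty$, so that $\tau\sim x$ and $\alpha\to0$. By (\ref{split}), $|Z(2x')-V(2x')|\le2+x'g\,V(2x')$. Hence (\ref{V}) gives $|Q-1|\le|Q^2-1|\le\eta\,(1+g)$. Together with (\ref{G}), this yields $|QG-\chi_\alpha(\tau g)|\le\eta\,e^{-\tau g/4}$. By Lemma \ref{lem3},
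\begin{equation*}
x^2\,\overline{QG}\ \to\ a\int_0^\infty u\,\chi_0(u)\,du=\frac{a\,\Psi(0)}{\sqrt2}\;.
\end{equation*}
For $1\ll t'\ll t\ll\ell$, regime I gives $\sqrt N\,t'^{\,3/4}\,\overline R\sim\kappa x^{-3/4}$. Matching proves the claims on $f_R$.

$\bullet$ Regime III. By passing to subsequences, we may assume that $\tau$ tends to infinity or to a finite limit. In the first case, (\ref{split}) shows that $\sqrt{Z(2x')}$ differs from $\sqrt{1+e^{-2x'g}}$ by at most $V(2x')$, which is an $\eta$. So (\ref{G}) gives $|NR-\psi_\alpha(\tau g)|\le\eta\,e^{-\tau g/2}$, and by Lemma \ref{lem3}
\begin{equation*}
N\overline R\sim a\,\tau^{-2}\,\Psi(\alpha)\sim NR_{\rm III}(t-t')\,\Psi(\alpha)\;.
\end{equation*}
In the second case $\alpha\to\infty$, so $\Psi(\alpha)\to1$. Both fractions in (\ref{R2}) tend strongly to $1$, by Lemma \ref{lem2}(iii). With (\ref{mom}) this gives $N\overline R=\EE[Z(\tau)-1]+o(m(\tau)+1)$. The error is negligible by the asymptotics of $R_{\rm III}$ found above. This proves the first half of (\ref{regIII}).

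\subsection{Correlation function}

Only (\ref{exactEC}) and Lemma \ref{lem2} are needed.

$\bullet$ Regime I. By Lemma \ref{lem2}(i), the ratio of $C$ to the expression in (\ref{regI}) tends strongly to $1$. For $1\ll t'\ll t$, that expression is equivalent to $2^{3/2}(x'/x)^{3/4}$.

$\bullet$ Regime II. Here $x'^{-3/4}Z(2x')^{-1/2}\to(32\pi)^{1/4}$ strongly. If $x\to x_0\in(0,\infty)$, then $x'^{-3/4}\,\overline C$ tends to
\begin{equation}
f_C(x_0)=(32\pi)^{1/4}\;\EE\,\frac{Z_\infty(x_0)}{\sqrt{Z_\infty(2x_0)}}\;.
\end{equation}
If $x\to\infty$, it tends to $(32\pi)^{1/4}$. Matching proves the claims on $f_C$.

$\bullet$ Regime III. All three values of $Z$ tend strongly to $1$, and so does $C$.

\medskip
This proves parts (a), (b) and (c). The strong limits found for $t\ll\ell$ give the first claim of (d), and Lemma \ref{lem2}(ii) gives the convergence at fixed $x>x'>0$. The two remaining claims of (d) are proved in \ref{appS}.

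\section{Conclusion}

For GOE couplings and the uniform initial condition, the crossover found by FPS follows from two estimates. Lemma \ref{lem1} shows that, up to times of order $N^{2/3}$, the moments of the sum over modes exceed their semi-circle values by at most the effect of one eigenvalue. Lemma \ref{lem3} reduces the late time averages to a problem with two modes, however fast the time grows with $N$. That problem gives the exponents $3$ and $2$, and the factor $\Psi$. We have not evaluated $a$, and we have not treated positive temperature or non-Gaussian couplings.

\appendix

\section{Loss of self-averaging}\label{appS}

Fix $x>x'>0$, and let $O_N$ be one of $\ell\Delta e$, $NR$ and $1-C$. Its limit $O_\infty$ is almost surely positive. For $1-C$, this is the strict Cauchy--Schwarz inequality.

For $\theta>0$, define $O_N(\theta)$ by replacing $g$ with $\theta g$ in (\ref{split}). By (\ref{split}) and Lemma \ref{lem2}(ii), the variables $g$, $V(y)$ and $V'(y)$ converge in probability for each fixed $y>0$. So $O_N(\theta)$ has a limit $O_\infty(\theta)$, given by the same formula. This formula is real analytic in $\theta>0$. It tends to $0$ as $\theta\to\infty$, since then $Z\to1$ and $Z'\to0$.

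For $\theta<1$, the pair $(\theta g,\omega)$ has density $\theta^{-2}g\,W(g/\theta,\omega)\le\theta^{-2}g\,W(g,\omega)$. Suppose that $O_\infty$ equals a constant $c>0$. Then, for every $\epsilon>0$,
\begin{equation*}
\PP\big(|O_N(\theta)-c|>\epsilon\big)\le\theta^{-2}\,\PP\big(|O_N-c|>\epsilon\big)\to0\;.
\end{equation*}
So almost surely $O_\infty(\theta)=c$ for all rational $\theta\in(0,1)$, and by analyticity for all $\theta>0$. This contradicts the limit at $\theta\to\infty$. Hence $O_\infty$ is not constant.

Finally, let $x\to\infty$. Then $t\Delta e\le Z(x)-1\le e^{-(x-1)g}Z(1)$, and $g$ has a positive limit. So $x^2\,t\Delta e\to0$ in probability. By (\ref{late}) its mean has a positive limit, and therefore $\Delta e/\overline{\Delta e}\to0$ in probability.

\section{The formula for the response}\label{appR}

The constraint gives $z=(s\cdot Js+s\cdot B)/N$, so only the part of $B$ tangent to the sphere acts. To first order, an impulse of size $\epsilon$ at time $t'$ along the $j$th eigenvector ${\bf e}_j$ therefore replaces $s(t')$ by $s(t')+\epsilon\,{\bf e}_j$, rescaled to the sphere. Afterwards
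\begin{equation*}
s(t)=\sqrt N\,\frac{v}{|v|}\;,\qquad v=e^{(t-t')(J-\lambda_1)}\big(s(t')+\epsilon\,{\bf e}_j\big)\;.
\end{equation*}
At $\epsilon=0$ we have $|v|^2=NZ(2x)/Z(2x')$ and $v_j^2/|v|^2=e^{-2xr_j}/Z(2x)$. Differentiating in $\epsilon$,
\begin{equation*}
\frac{\delta s_j(t)}{\delta B_j(t')}=\sqrt{\frac{Z(2x')}{Z(2x)}}\;e^{-\tau r_j}\Big(1-\frac{e^{-2xr_j}}{Z(2x)}\Big)\;.
\end{equation*}
Summing over $j$ gives (\ref{exactR}).

\end{document}
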